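# AN APPROXIMATION SCHEME FOR THE MULTI-PAIR REVERSE SHORTEST PATH PROBLEM UNDER THE HAMMING DISTANCE ON TREES WITH A BOUNDED NUMBER OF LEAVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the reverse shortest path problem under the weighted sum-type Hamming distance, a fixed penalty is paid for each shortened arc, and the distance of every origin-destination pair must be brought down to a prescribed value. We study this problem on trees with arbitrarily many origins and destinations and with arbitrary nonnegative lengths and penalties. On a chain it is the interval knapsack covering problem, for which a 10-approximation is known. We give a deterministic polynomial-time approximation scheme for chains and, more generally, for trees with a bounded number of leaves. On a tree with $n$ arcs and $\ell$ leaves, it meets all prescribed values with at most $1+\varepsilon$ times the optimal penalty, in time $n^{O(\ell^3/\varepsilon)}$ times a polynomial in the input length. Already on chains, no fully polynomial scheme exists unless P = NP, and the exponent $O(1/\varepsilon)$ cannot be replaced by $o(1/\varepsilon)$ under the Exponential Time Hypothesis. Without a bound on the number of leaves, the problem is APX-hard even on directed out-trees.

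**Keywords:** Inverse problems, Shortest path problem, Hamming distance, Interval knapsack covering, Approximation schemes.

**MSC:** 90C27, 90C35, 68W25.

## 1. INTRODUCTION

Let $T(V,A)$ be a tree with $n$ arcs. Each arc $j$ has a rational length $c_j\ge0$ and a rational penalty $w_j\ge0$. We are also given origin-destination pairs $(s_i,t_i)$ with prescribed distances $d_i\ge0$, $i=1,\dots,k$. Let $P_i$ be the arc set of the path from $s_i$ to $t_i$. The tree may be undirected, or directed so that every $P_i$ is a directed path. A leaf is a node of degree one, regardless of directions. The reverse shortest path (RSP) problem under the weighted sum-type Hamming distance is

$$
\begin{aligned}
\min\quad & \sum_{j\in A} w_jH(c_j,\hat c_j)\\
\text{s.t.}\quad & \sum_{j\in P_i}\hat c_j\le d_i && \forall i=1,\dots,k,\\
&0\le \hat c_j\le c_j && \forall j\in A,
\end{aligned}\tag{1}
$$

where $H(x,y)$ is $0$ if $x=y$ and $1$ otherwise.

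Inverse shortest path problems go back to Burton and Toint [4]. Zhang, Zhang and Qi [16] studied the Hamming distance version and proved it NP-hard even for one pair on a chain. For unit penalties, polynomial algorithms for some special instances appear in [15], and a dynamic program for rooted trees with one origin, exponential in the worst case, appears in [14]. Tayyebi and Aman [13] solved two single-origin cases on trees in strongly polynomial time: uniform lengths, and lengths without lower bounds. They named approximation algorithms and the case of multiple origins and destinations as directions for further work. This article addresses both.

A modified arc may as well receive length zero. For arc sets $X,Y$, write $c(X)$ and $w(X)$ for total length and total penalty, and put $c_X(Y)=c(X\cap Y)$. With the *demands* $D_i=c(P_i)-d_i$, problem (1) becomes

$$
\min\{\,w(X): X\subseteq A,\ \ c_X(P_i)\ge D_i\ \ \forall i=1,\dots,k\,\}.\tag{2}
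$$

Lower bounds $\hat c_j\ge l_j$ lead to the same form: keep the demands and replace $c_j$ by $c_j-l_j$.

Problem (2) is a column-restricted covering integer program in the sense of Chakrabarty, Grant and Könemann [5]. It has a logarithmic approximation by the general result of Kolliopoulos and Young [10]. Fiorini et al. [6] recently studied the unit-length problem with the complementary objective of maximizing the weight of the unmodified arcs.

The closest earlier work is that of Li [12]. He introduced problem (2) on a chain, under the name *interval knapsack covering*, as the core of capacitated multi-item lot-sizing. He gave a 10-approximation, which is the best published ratio that we know of. He also observed that the problem has a fully polynomial-time approximation scheme (FPTAS) when the intervals form a laminar family, and that he did not know how to extend this dynamic program to arbitrary intervals.

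We prove the following results.

- On a tree with $\ell$ leaves, a feasible solution within a factor $1+\varepsilon$ of the optimum can be found in time $n^{O(\ell^3/\varepsilon)}$ (Theorem 4.2). In particular, interval knapsack covering has an approximation scheme running in time $n^{O(1/\varepsilon)}$.
- On chains, even with unit penalties, there is no FPTAS unless P = NP. Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(1/\varepsilon)$ (Theorem 5.1).
- If the number of leaves is unbounded, the problem is APX-hard even on out-trees with one branching node (Theorem 5.2).

Numbers are encoded in binary, and our upper bounds on running time omit a factor polynomial in the input length. No demand is relaxed, and the lengths may differ by exponential factors.

The proof enlarges an optimal solution by a cheap *reserve* of arcs. On every interval simultaneously, the optimal solution can then be described with $O(\varepsilon^{-1}\log n)$ bits, up to an error proportional to the reserve length in that interval. We split the tree recursively at reserve arcs. For a suitably chosen splitting arc, the reductions along all paths starting there also have a description of logarithmic size. The same reserve absorbs the errors at all levels of the recursion, so the loss in penalty does not grow with its depth.

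Creating slack in order to round profiles is an idea from approximation schemes for unsplittable flow on a path and its covering version [3, 7, 8]. There the variables are intervals and the constraints are points, so the matrix is the transpose of ours. We use none of those results.

Section 2 constructs the reserve, and Section 3 chooses the splitting arcs. Section 4 gives the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. A CHEAP RESERVE OF ARCS

Let $K\ge2$ be an integer. Until Theorem 4.2, we consider a feasible instance of (2) with at most $n$ arcs and at most $\ell$ leaves, where $\ell\ge2$, and we assume

$$
K\le n,\qquad c_j>0,\qquad 1\le w_j\le n^2\qquad\forall j\in A.\tag{3}
$$

We fix an optimal solution $S$. This set and the reserve constructed from it are used only in the analysis.

A *segment* is a maximal path whose inner nodes have degree two in $T$. The segments partition $A$, and there are at most $2\ell$ of them. An *interval* is a nonempty set of consecutive arcs of one segment.

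The *ratio* of an arc $j$ is $\rho_j=w_j/c_j$. Its *class* is $\operatorname{cl}(j)=\lfloor\log_2w_j\rfloor\in\{0,\dots,q\}$, where $q=\lfloor2\log_2n\rfloor$. An arc $e$ *dominates* $j$ if $\operatorname{cl}(e)\le\operatorname{cl}(j)$ and $c_e\ge c_j$. In this case $w_e<2w_j$.

We need the following theorem of Asinowski et al. It is their result on bottomless rectangles, applied to the points (position, $-$value).

**Lemma 2.1** ([2, Corollary 4.1]). *Every finite sequence of real values can be coloured with $K$ colours so that the following holds for every threshold $\theta$. If a contiguous subsequence has at least $3K-2$ terms greater than $\theta$, then all $K$ colours occur among those terms.*

**Lemma 2.2.** *There is a set $R\subseteq A\setminus S$ with $w(R)\le 8w(S)/K$ such that every interval $Y$ has the following properties.*

*(a) For every $e\in Y\setminus(S\cup R)$,*
$$c(\{j\in S\cap Y:\rho_j\ge\rho_e\})\le K\,(c_R(Y)+2c_e).$$

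*(b) For every $e\in Y\setminus(S\cup R)$,*
$$w(\{j\in S\cap Y: c_R(Y)<c_j\le c_e\})\le 2Kw_e.$$

*(c) Fewer than $3K$ arcs $j\in S\cap Y$ with $c_j>c_R(Y)$ are dominated by an arc of $Y\setminus S$.*

*Proof.* We treat each segment separately. The set $R$ consists of all arcs bought in four independent scans and one colouring step.

A scan is specified by a direction along the segment and a rule saying when an arc $j\in S$ *may pay* for an arc $e\notin S$. Every $j\in S$ starts with an account of $w_j/K$. When the scan reaches an arc $e\notin S$, it adds up the balances of the previously scanned arcs that may pay for $e$. If the sum is at least $w_e$, it buys $e$ and withdraws exactly $w_e$ from these accounts, without overdrawing any. We scan in both directions with each of two rules:

- Rule 1: $j$ may pay for $e$ if $\rho_j\ge\rho_e$.
- Rule 2: $j$ may pay for $e$ if $c_j\le c_e$.

Over all segments, the scans buy arcs of total penalty at most $4w(S)/K$.

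In the colouring step, consider each $j\in S$ and each of the two directions. If some arc outside $S$ in that direction dominates $j$, put a token on the nearest such arc $e$. The token has value $c_e$ and price $w_e<2w_j$. Order the tokens along the segment, breaking ties arbitrarily, and colour them by Lemma 2.1. Buy the arcs carrying a token of the colour with the least total price. Over all segments this costs at most $4w(S)/K$. Hence $w(R)\le8w(S)/K$.

Fix $e\in Y\setminus(S\cup R)$ and one of the rules. Let $J$ be the set of arcs of $S\cap Y$ that may pay for $e$. For each $j\in J$, take the scan that reaches $j$ before $e$, at the moment when it reaches $e$. The amount $w_j/K$ then consists of a remaining balance and of payments for arcs between $j$ and $e$. Those arcs lie in $R\cap Y$. Since $e$ was not bought, the remaining balances sum to less than $2w_e$ over $J$. An arc $e'\in R\cap Y$ receives payments counted here in only one of the two scans, so it receives at most $w_{e'}$.

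For Rule 1, divide each amount belonging to $j$ by $\rho_j$. The amount $w_j/K$ becomes $c_j/K$. The payments for $e'$ become at most $w_{e'}/\rho_{e'}=c_{e'}$ in total, and the balances become at most $2w_e/\rho_e=2c_e$. This proves (a).

For Rule 2, an arc $j$ with $c_j>c_R(Y)$ cannot have paid for an arc of $R\cap Y$, since all such arcs are shorter than $j$. Its whole account therefore remains. This proves (b).

If (c) fails, then $Y$ carries at least $3K$ tokens of value greater than $c_R(Y)$. One of them has the chosen colour. Thus $R\cap Y$ contains an arc longer than $c_R(Y)$, which is impossible. □

We fix such a set $R$ and call it the *reserve*. The next lemma approximates $S\cap Y$ by a member of a short list that can be computed without knowing $S$ or $R$.

**Lemma 2.3.** *For every interval $Y$, one can compute from the input, in time $n^{O(K)}$, a family $\mathcal B(Y)$ of subsets of $Y$ that contains a set $B$ with*

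$$c\big(B\,\triangle\,(S\cap Y)\big)\le4K\,c_R(Y).\tag{4}$$

*Proof.* We specify a suitable $B$ by parameters with $n^{O(K)}$ possible values. The family is obtained by trying all these values.

Call $j\in Y$ *short* if $c_j\le c_R(Y)$, and *long* otherwise. There are at most $n+1$ possibilities for this division.

*Short arcs.* If all short arcs lie in $S\cup R$, put them all into $B$. Otherwise, let $e$ be a short arc outside $S\cup R$ of least ratio, and put into $B$ the short arcs of ratio less than $\rho_e$. This gives at most $n+1$ possibilities.

The short arcs of $B\setminus S$ lie in $R$, so their total length is at most $c_R(Y)$. By Lemma 2.2(a), the short arcs of $S\setminus B$, if there are any, have total length at most $K(c_R(Y)+2c_e)\le3Kc_R(Y)$. Hence (4) follows once we specify the long arcs of $S$ exactly.

*Long arcs.* Let $U$ be the set of long arcs outside $S$. No long arc belongs to $R$. If $U=\emptyset$, we take all long arcs. Otherwise let $e_1$ be a longest arc of $U$. Given $e_x$, let $e_{x+1}$ be a longest arc of $U$ among those of class less than $\operatorname{cl}(e_x)$, and stop when there is none. This yields arcs $e_1,\dots,e_p$ with nonincreasing lengths and with classes $i_1>\dots>i_p$.

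Every $u\in U$ is dominated by one of these arcs, namely by the first $e_x$ with $i_x\le\operatorname{cl}(u)$. Let $E$ be the set of long arcs of $S\cap Y$ dominated by some $e_x$. Then a long arc belongs to $S$ if and only if it lies in $E$ or is dominated by no $e_x$. By Lemma 2.2(c), there are at most $(n+1)^{3K}$ possibilities for $E$.

It remains to specify the classes and lengths of the arcs $e_x$. There are at most $2^{q+1}$ possibilities for the classes and $n$ for $c_{e_1}$. For $x<p$, let $r_x$ be the number of arcs of $Y$ with class $i_{x+1}$ and length in $(c_{e_{x+1}},c_{e_x}]$. These arcs are long, and they belong to $S$ by the choice of $e_{x+1}$. Lemma 2.2(b), applied to $e_x$, gives

$$r_x\,2^{i_{x+1}}\le2Kw_{e_x}<4K\,2^{i_x}.$$

Thus $r_x$ has at most $4K\,2^{i_x-i_{x+1}}$ possible values. Moreover, $r_x$ and $c_{e_x}$ determine $c_{e_{x+1}}$: it is the $(r_x+1)$st largest length, counted with multiplicity, among the arcs of $Y$ with class $i_{x+1}$ and length at most $c_{e_x}$. The number of possible sequences $(r_x)$ is at most

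$$\prod_{x<p}4K\,2^{i_x-i_{x+1}}\le(8K)^q=n^{O(\log K)}.$$

Multiplying the counts completes the proof. □

**Corollary 2.4.** *For every interval $Y$, one can compute from the input, in time $n^{O(K)}$, a set $\mathcal T(Y)$ of numbers that contains a number $\tau(Y)$ with*

$$0\le\tau(Y)-c_S(Y)-\tfrac12c_R(Y)\le\frac{c_R(Y)}{32n}.\tag{5}$$

*Proof.* List all numbers $c(B)+zc_j/(32n)$ with $B\in\mathcal B(Y)$, $j\in Y$ and $z$ an integer satisfying $|z|\le160Kn^2$. Take $B$ as in (4). If $c_R(Y)=0$, take $z=0$.

Otherwise let $j$ be a longest arc of $R\cap Y$, so that $c_j\le c_R(Y)\le nc_j$. The number $c_S(Y)+c_R(Y)/2$ differs from $c(B)$ by at most $(4K+\frac12)nc_j$. Rounding it up to the next number of the form $c(B)+zc_j/(32n)$ gives (5), with $z$ in the stated range. □

We fix one such $\tau(Y)$ for every interval and put $\tau(\emptyset)=0$.

## 3. SPLITTING THE TREE AT A RESERVE ARC

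When the tree is split at an arc, the two sides must agree on how much they shorten each path starting at that arc. Rounding these amounts geometrically may leave logarithmically many breakpoints, and guessing their positions separately takes quasi-polynomial time. We show that, for a well-chosen arc, all breakpoints together need only logarithmically many bits. The averaging argument is in the spirit of the weak-type maximal inequality.

We begin with sequences. For indices $m,i$, let $[m,i]$ be the set of indices between them, both included and in either order. Put $(m,i]=[m,i]\setminus\{m\}$. For a sequence $a$ and an index set $J$, let $a(J)=\sum_{i\in J}a_i$.

**Lemma 3.1.** *Let $N\ge2$ be a power of two, and let $\lambda_1,\dots,\lambda_N\ge0$, $C\ge1$ and $0<\alpha\le1$ be given. In time $N^{O(C/\alpha)}$ one can compute families $\mathcal G_m$ of functions on $[1,N]\setminus\{m\}$, for $m=1,\dots,N$, with the following property.*

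*Suppose that $a_i\in\{0,\lambda_i\}$ and $b_i\in\{0,\lambda_i,-\lambda_i\}$ for all $i$, that $\bar a=\sum_i a_i>0$, and that $\sum_i|b_i|\le C\bar a$. Then there are an index $m$ and a function $g\in\mathcal G_m$ such that*

$$a_m\ge\frac{\bar a}{4N},\qquad a([1,m])\ge\frac{\bar a}4,\qquad a([m,N])\ge\frac{\bar a}4,\tag{6}$$

$$0\le g(i)-b((m,i])\le\alpha\,a([m,i])\qquad\forall i\ne m.\tag{7}$$

*Proof.* Put $\beta=\alpha/2$ and $\nu(J)=\sum_{i\in J}|b_i|$. Repeated halving of $[1,N]$ gives the dyadic index sets, which form $1+\log_2N$ levels. For a dyadic set $J$ not containing $m$, let $d(m,J)$ be the sum of the $a_i$ from $m$ up to $J$, with $m$ included and $J$ excluded. Call $J$ *active for $m$* if $m\in J$ or $\nu(J)>\beta\,d(m,J)$.

*Choice of $m$.* Choose $m$ at random with probability $a_m/\bar a$. Fix a dyadic set $J$. The indices $m$ to the left of $J$ for which $J$ is active form a run adjacent to $J$. If this run is nonempty and starts at $m_0$, its total $a$-weight is $d(m_0,J)<\nu(J)/\beta$. The same holds on the right. Therefore

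$$\Pr[\,J\text{ is active and }m\notin J\,]\le\frac{2\nu(J)}{\beta\bar a}.$$

The expected number of active sets on one level is thus at most $1+2C/\beta$. Put

$$M=\lceil4(1+\log_2N)(1+2C/\beta)\rceil.$$

By Markov's inequality, more than $M$ sets are active with probability at most $1/4$. Each of the three inequalities in (6) fails with probability less than $1/4$, because the indices violating it have total $a$-weight less than $\bar a/4$. Hence some $m$ satisfies (6) and has at most $M$ active sets. Fix this $m$, and note that $a_m=\lambda_m>0$.

*Construction of $g$.* Starting from $[1,N]$, keep halving every active set that is not a singleton. This partitions the indices into at most $M+1$ *blocks*. One block is $\{m\}$, and every block is a singleton or is inactive.

Let $J_1,J_2,\dots$ be the blocks to the right of $m$, in order. The left side is treated symmetrically. Define

$$t_x=a([m,\min J_x]),\qquad \kappa_x=\lfloor\log_2(t_x/\lambda_m)\rfloor,\qquad u_x=\beta\lambda_m2^{\kappa_x}.$$

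By (6), the $\kappa_x$ form a nondecreasing sequence in $\{0,\dots,\log_2(4N)\}$. Also $u_x\le\beta t_x<2u_x$.

If $J_x=\{i\}$, put $y_x=b_i$ and $o_x=0$. Otherwise put $y_x=0$ and $o_x=\nu(J_x)$. In both cases $o_x\le\beta t_x<2u_x$. The function $g$ takes a constant value $g_x$ on $J_x$, defined by

$$g_0=0,\qquad g_x=g_{x-1}+y_x+z_xu_x,$$

where $z_x$ is the least integer such that $g_x\ge b((m,i])$ for all $i\in J_x$. The sums $b((m,i])$ vary by at most $o_x$ on $J_x$. Consequently,

$$0\le g_x-b((m,i])<u_x+o_x\le2\beta t_x\le\alpha\,a([m,i])\qquad\forall i\in J_x,$$

which is (7).

*Counting.* The error just bounded is also less than $3u_x$. As the $u_x$ are nondecreasing, it follows that

$$-2u_x<g_{x-1}+y_x-b((m,i])<5u_x\qquad\forall i\in J_x.$$

Hence $|z_x|\le5$. Given $m$, the function $g$ is determined by the following data:

- the partition into blocks, that is, a binary tree with at most $M$ inner nodes;
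- one of at most $3\cdot11$ pairs $(y_x,z_x)$ for each block;
- two nondecreasing sequences $(\kappa_x)$, each with at most $M+1$ terms in $\{0,\dots,\log_2(4N)\}$.

Each item has $2^{O(M)}$ possibilities, which can be listed without knowing $a$ or $b$. Let $\mathcal G_m$ consist of all functions so obtained. Since $2^{O(M)}=N^{O(C/\alpha)}$, the lemma follows. □

We now return to the tree. A *cell* is a subtree $Z$ of $T$, possibly a single node. Where an arc set is expected, $Z$ stands for its arc set. The *boundary arcs* of $Z$ are the arcs with exactly one end in $Z$. They lead to disjoint subtrees, each containing a leaf of $T$, so there are at most $\ell$ of them. A cell is determined by one of its nodes and its boundary arcs. Hence there are $n^{O(\ell)}$ cells.

The *pieces* of $Z$ are the nonempty intersections of its arc set with the segments. They are intervals, and there are at most $2\ell$ of them. For an arc $m$ and a node $v$, let $P(m,v)$ be the arc set of the path to $v$ from the nearer end of $m$. Thus $m\notin P(m,v)$. From now on,

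$$\alpha=\frac1{16\ell}.$$

**Lemma 3.2.** *For every cell $Z$ and every arc $m$ of $Z$, one can compute from the input, in time $n^{O(\ell^2K)}$, a family $\mathcal F(Z,m)$ of functions on the nodes of $Z$ such that the following holds.*

*If $c_R(Z)>0$, there are a piece $Y$ of $Z$, an arc $m\in R\cap Y$ and a function $f\in\mathcal F(Z,m)$ with*

$$c_m\ge\frac{c_R(Y)}{16n},\qquad c_m+c_R(Y_1)\ge2\alpha\,c_R(Z),\qquad c_m+c_R(Y_2)\ge2\alpha\,c_R(Z),\tag{8}$$

*where $Y_1,Y_2$ are the possibly empty parts of $Y$ on the two sides of $m$, and*

$$0\le f(v)-c_S(P(m,v))\le\alpha\big(c_m+c_R(P(m,v))\big)\quad\text{for every node }v\text{ of }Z.\tag{9}$$

*Proof.* Let $Y$ be a piece maximizing $c_R(Y)$, so that $c_R(Y)\ge c_R(Z)/(2\ell)$. For each piece of $Z$ choose a set satisfying (4), and let $B$ be the union of these sets. Then

$$c(B\,\triangle\,(S\cap Z))\le4Kc_R(Z)\le8\ell K\,c_R(Y).$$

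The cell consists of the path $Y$ and two subtrees attached at its ends. Form a walk that makes a closed depth-first tour of the first subtree, traverses $Y$, and makes a closed depth-first tour of the second. It uses each arc of $Y$ once and each other arc twice. Append dummy steps of length zero until the number $N$ of steps is the power of two with $2n\le N<4n$. We identify each arc of $Y$ with its step.

Let $\lambda_i$ be the length of step $i$. Put $a_i=\lambda_i$ if the step traverses an arc of $R\cap Y$, and $a_i=0$ otherwise. Thus $\bar a=c_R(Y)$.

Read the walk outward, in both directions, from an arc $m\in Y$. A non-dummy step $i\ne m$ then leads to a node $v_i$. It either adds its arc to the current path from $m$ or removes it. Put $\xi_i=1$ in the first case and $\xi_i=-1$ in the second, with $\xi_i=1$ throughout $Y$. These signs do not depend on the choice of $m\in Y$.

Put $b_i=\xi_i\lambda_i$ if the arc of step $i$ is in $S\setminus B$, put $b_i=-\xi_i\lambda_i$ if it is in $B\setminus S$, and put $b_i=0$ otherwise. Then $\sum_i|b_i|\le16\ell K\bar a$, and

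$$b((m,i])=c_S(P(m,v_i))-c_B(P(m,v_i)),\qquad a([m,i])\le c_m+c_R(P(m,v_i)).$$

Apply Lemma 3.1 with $C=16\ell K$. The resulting index $m$ has $a_m>0$, so it is an arc of $R\cap Y$, and (6) gives (8). Define $f=0$ at the two ends of $m$. For every other node $v$, take the least $i$ with $v_i=v$ and put

$$f(v)=c_B(P(m,v))+g(i).$$

Then (7) gives (9).

Finally, $Z$ and $m$ determine the piece containing $m$, and hence the walk if ties are broken by a fixed rule. Let $\mathcal F(Z,m)$ contain the function $f$ for each of the $n^{O(\ell K)}$ choices of $B$ and each of the $N^{O(C/\alpha)}=n^{O(\ell^2K)}$ choices of $g$. □

## 4. REVERSE SHORTEST PATH PROBLEM ON TREES WITH A BOUNDED NUMBER OF LEAVES

A *state* of a cell $Z$ consists of the following data:

- for each boundary arc $p$, a function $f_p$ that is the restriction to $Z$ of a member of $\mathcal F(Z',p)$, where $Z'$ is some cell containing $Z$ and $p$;
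- for each piece $Y$, a number $\tau_Y\in\mathcal T(Y)$.

By Corollary 2.4 and Lemma 3.2, all states of all cells can be listed in time $n^{O(\ell^3K)}$. A set $X$ of arcs of $Z$ *fulfils* a state if

$$c_X(P_i)\ge D_i\qquad\text{for every }P_i\subseteq Z,\tag{10a}$$

$$\tfrac12c_p+c_X(P(p,v))\ge f_p(v)\qquad\text{for every boundary arc }p\text{ and node }v\text{ of }Z,\tag{10b}$$

$$c_X(Y)\ge\tau_Y\qquad\text{for every piece }Y\text{ of }Z.\tag{10c}$$

The term $c_p/2$ credits half of a splitting arc to each side. Conditions (10) can be tested in polynomial time. Algorithm 1 stores at most one set for each state.

---

**Input:** An instance of (2) and an integer $K$ satisfying (3).

**For** each cell $Z$, in nondecreasing order of the number of arcs, **do**

1. Take as candidates all unions of sets $B_Y\in\mathcal B(Y)$, one for each piece $Y$ of $Z$. If $Z$ has no arcs, this gives the empty set.
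2. For each arc $m$ of $Z$, let $Z_1,Z_2$ be the components of $Z-m$. Add the candidates $X_1\cup\{m\}\cup X_2$ for all sets $X_1$ stored for $Z_1$ and all sets $X_2$ stored for $Z_2$.
3. For each state of $Z$, store a candidate of least penalty that fulfils it, if there is one.

**Output:** A set of least penalty stored for $T$, if there is one.

**Algorithm 1:** Reverse problem with multiple origins and destinations

---

**Lemma 4.1.** *On a feasible instance satisfying (3), Algorithm 1 runs in time $n^{O(\ell^3K)}$ and returns a feasible set of penalty at most $(1+8/K)\,w(S)$.*

*Proof.* The running time is polynomial in the number of states and in the number of candidates in Step 1. Every set stored for $T$ is feasible by (10a). It remains to show that a cheap set is stored.

Decompose $T$ recursively. If the current cell $Z$ has $c_R(Z)=0$, stop. Otherwise take $Y$, $m$ and $f$ from Lemma 3.2, record $f_m=f$, and continue with the two components of $Z-m$. Every boundary arc of a cell in this decomposition is the splitting arc of one of its ancestors. Hence each such cell has a *canonical state*, formed by the recorded functions $f_p$ and the numbers $\tau_Y=\tau(Y)$.

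We prove by induction, from the bottom up, that a set $X$ is stored for the canonical state of each cell $Z$ of the decomposition, and that

$$w(X)\le w((S\cup R)\cap Z).\tag{11}$$

It suffices to exhibit a candidate that fulfils the state and satisfies (11).

Suppose first that $c_R(Z)=0$. All lengths are positive, so (4) shows that $S\cap Z$ is a candidate in Step 1. It satisfies (10a) because $S$ is feasible, and (10c) by (5). It satisfies (10b) because (9) gives $f_p(v)\le c_S(P(p,v))+\alpha c_p$ and $\alpha\le1/2$.

Now suppose that $Z$ is split at $m\in R\cap Y$ into $Z_1\supseteq Y_1$ and $Z_2\supseteq Y_2$. Let $X_1,X_2$ be the sets stored for their canonical states. Then $X=X_1\cup\{m\}\cup X_2$ is a candidate in Step 2, and it satisfies (11). We check the three conditions, using $m\notin S$.

*Condition (10a).* A path $P_i\subseteq Z$ that avoids $m$ lies in $Z_1$ or $Z_2$, so its demand is met. For every node $v$ of $Z$, condition (10b) for the cell $Z_1$ or $Z_2$ containing $v$, together with (9), gives

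$$\tfrac12c_m+c_X(P(m,v))\ge f_m(v)\ge c_S(P(m,v)).\tag{12}$$

If $m\in P_i$, adding (12) for the two ends of $P_i$ yields $c_X(P_i)\ge c_S(P_i)\ge D_i$.

*Condition (10c).* Every piece other than $Y$ is also a piece of $Z_1$ or $Z_2$. For $Y$, inequalities (5) and (8) give

$$c_X(Y)\ge\tau(Y_1)+c_m+\tau(Y_2)\ge c_S(Y)+\tfrac12c_R(Y)+\tfrac12c_m\ge\tau(Y).$$

*Condition (10b).* Let $p$ be a boundary arc of $Z$, say with an end in $Z_1$. For nodes of $Z_1$, the condition is inherited from $X_1$. Let $v$ be a node of $Z_2$. Then

$$P(p,v)=L\cup\{m\}\cup P(m,v),$$

where $L$ is the path in $Z_1$ from the end of $p$ to the end of $m$.

An inner node of a piece of $Z_1$ has degree two in $T$ and meets no boundary arc of $Z_1$. Therefore $L$ is a union of whole pieces of $Z_1$. Moreover, $Y_1\subseteq L$. Indeed, if $Y_1\ne\emptyset$, the common node of $Y_1$ and $m$ has degree two, so it is not an end of $p$, and $L$ reaches it through $Y_1$.

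Apply (10c) to the pieces in $L$, and then use (5) and (8). This gives

$$c_X(L)+\tfrac12c_m\ge c_S(L)+\tfrac12\big(c_R(Y_1)+c_m\big)\ge c_S(L)+\alpha\,c_R(Z).$$

Adding (12), we obtain $c_X(P(p,v))\ge c_S(P(p,v))+\alpha c_R(Z)$. Since $P(p,v)\subseteq Z$ and $\alpha\le1/2$,

$$\tfrac12c_p+c_X(P(p,v))\ge c_S(P(p,v))+\alpha\big(c_p+c_R(P(p,v))\big)\ge f_p(v).$$

The last inequality is (9) for the ancestor that was split at $p$.

This completes the induction. For $Z=T$, (11) and Lemma 2.2 give the claimed bound. □

We can now remove the assumptions (3).

**Theorem 4.2.** *Let $0<\varepsilon\le1$. On a tree with $n\ge2$ arcs and $\ell$ leaves, a feasible solution of (1) with objective value at most $1+\varepsilon$ times the optimum can be computed deterministically in time $n^{O(\ell^3/\varepsilon)}$ times a polynomial in the input length. For chains, and thus for interval knapsack covering, the first factor is $n^{O(1/\varepsilon)}$.*

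*Proof.* We solve (2). Put $K=\lceil10/\varepsilon\rceil$. If $n<K$, enumerate all $2^n$ arc sets. If the arcs of zero penalty form a feasible set, return that set.

Otherwise, let $S^*$ be an optimal solution without arcs of length zero, and let $W>0$ be its largest penalty. We try all of the at most $n$ possible values of $W$ and keep the best feasible result.

For a given $W$, contract every arc with $c_j=0$ or $w_j>W$, leaving the demands unchanged. Contraction does not increase the number of leaves, and a feasible set of the contracted instance is feasible in the original one. Give the remaining arcs the penalties

$$w'_j=\max\{1,\ nKw_j/W\}\in[1,n^2].$$

Now (3) holds, and we run Algorithm 1. For the correct $W$, the set $S^*$ is feasible in the contracted instance. By Lemma 4.1, the output $X$ satisfies

$$
w(X)\le\frac W{nK}\,w'(X)\le\Big(1+\frac8K\Big)\frac W{nK}\,w'(S^*)\le\Big(1+\frac8K\Big)\Big(w(S^*)+\frac WK\Big).
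$$

Since $W\le w(S^*)$ and $K\ge10$, this is at most $(1+10/K)\,w(S^*)\le(1+\varepsilon)\,w(S^*)$. □

## 5. LOWER BOUNDS

We first show that, under ETH, the dependence on $\varepsilon$ in Theorem 4.2 has the right order. Representing a number $x$ by both $x$ and $M-x$ is familiar from hardness proofs for the two-dimensional knapsack problem, for example [11]. Here the two numbers are carried by different arcs, which are coupled by nested intervals.

**Theorem 5.1.** *Consider (1) on chains with unit penalties and binary-encoded lengths. There is no FPTAS unless P = NP. Under ETH, there is no approximation scheme with running time $\varphi(\varepsilon)\,|I|^{o(1/\varepsilon)}$ for any function $\varphi$, where $|I|$ is the input length.*

*Proof.* Suppose we are given $h$ lists of $r\ge2$ integers,

$$0\le x_{i,1}\le\dots\le x_{i,r}\le M\qquad(i=1,\dots,h),$$

and a target $E\in[0,hM]$. The question is whether one number can be selected from each list so that the sum is $E$. Put $\Lambda=2hM+1$.

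Build a chain from groups $G_1,\dots,G_h,G'_h,\dots,G'_1$, in this order, each with $r$ arcs. Number the arcs of each group $1,\dots,r$, moving away from the middle of the chain. Arc $t$ of $G_i$ has length $\Lambda+x_{i,t}$, and arc $t$ of $G'_i$ has length $\Lambda+M-x_{i,r+1-t}$. There are three kinds of demands.

1. Each group has demand $\Lambda$.
2. For each $i$ and each $t\in\{0,\dots,r\}$, take the interval formed by the first $t$ arcs of $G_i$, the first $r-t$ arcs of $G'_i$, and the $2(h-i)$ groups between them. Its demand is $(2(h-i)+1)\Lambda$.
3. The left half has demand $h\Lambda+E$, and the right half has demand $h\Lambda+hM-E$.

The set of all arcs meets these demands, so they correspond to nonnegative prescribed distances.

By the first kind, every feasible set has at least $2h$ arcs, and one of size $2h$ has exactly one arc in each group. Consider a set consisting of arc $t_i$ of $G_i$ and arc $t'_i$ of $G'_i$ for each $i$. Its arcs strictly between $G_i$ and $G'_i$ have total length at least $2(h-i)\Lambda$ and less than $(2(h-i)+1)\Lambda$. Thus a demand of the second kind is met exactly when $t_i\le t$ or $t'_i\le r-t$. This holds for all $t$ exactly when $t_i\le r+1-t'_i$. The third kind requires

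$$\sum_i x_{i,t_i}\ \ge\ E\ \ge\ \sum_i x_{i,r+1-t'_i}.$$

Since the lists are sorted, these conditions force $\sum_ix_{i,t_i}=E$. Conversely, a selection with sum $E$ gives a feasible set by putting $t'_i=r+1-t_i$. Hence the optimum is $2h$ if and only if the answer is yes. An approximation with $\varepsilon=1/(2h+1)$ therefore decides the question.

Lists of the form $\{0,x_i\}$ encode Subset Sum, which proves the first assertion.

For the second, we use a standard consequence of the sparsification lemma [9] and the textbook reduction from 3-SAT. Under ETH there is a $\gamma>0$ such that Subset Sum with $p$ numbers of $O(p)$ bits cannot be solved in time $O(2^{\gamma p})$. Divide the numbers into $h$ parts of equal size, padding with zeros, and let list $i$ consist of all subset sums of part $i$. For fixed $h$, the resulting instance has length $2^{p/h}p^{O(1)}$ and can be built within that time. For a sufficiently large constant $h$, a scheme with the stated running time would solve it in time $O(2^{\gamma p})$, a contradiction. □

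The bound on the number of leaves cannot be dropped either. On an undirected star with unit lengths and unit demands between leaves, problem (2) is vertex cover. The next theorem treats out-trees, the networks considered in [13]. Its construction is modelled on the hardness proof for priority tree cover in [5].

**Theorem 5.2.** *With multiple origins and binary-encoded lengths, problem (1) is APX-hard even for unit penalties on a directed out-tree with one branching node.*

*Proof.* Vertex cover is APX-hard on cubic graphs [1]. Let $G$ be a cubic graph with $p$ edges. Take a directed path with $2p$ arcs of lengths $2^{2p-1},\dots,2,1$, in this order. At its last node, attach an outgoing arc $e_u$ of length $2^{2p}$ for each vertex $u$ of $G$.

Assign to each edge $uv$ its own two consecutive arcs $j,j'$ of the path, and introduce three demands:

- demand $1$ on the path $\{j,j'\}$;
- demand $c_j$ on the path with first arc $j$ and last arc $e_u$;
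- demand $c_{j'}$ on the path with first arc $j'$ and last arc $e_v$.

Each arc of the initial path is longer than all its later arcs together. The three demands therefore say exactly that a solution meets each of $\{j,j'\}$, $\{j,e_u\}$ and $\{j',e_v\}$.

A vertex cover of size $z$ gives a solution of size $z+p$. Conversely, if a solution contains both $j$ and $j'$, we may replace $j$ by $e_u$. Thus a solution of size $z+p$ gives a vertex cover of size at most $z$. Every vertex cover has size at least $p/3$, so a $(1+\varepsilon)$-approximation for (1) yields a $(1+4\varepsilon)$-approximation for vertex cover in $G$. □

## 6. CONCLUSION

The RSP problem under the weighted sum-type Hamming distance has a polynomial-time approximation scheme on trees with a bounded number of leaves, for arbitrary pairs, lengths and penalties. On chains, this improves the ratio for interval knapsack covering from $10$ to $1+\varepsilon$, with an exponent of optimal order under ETH. The FPTAS for laminar intervals does not extend to arbitrary intervals unless P = NP.

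The scheme is a theoretical result: the constants in its exponent are large, and we have not implemented it. We leave open the best dependence on $\ell$, and whether the method extends to networks with a bounded number of cycles and leaves, where a pair may choose among several routes.

## REFERENCES

[1] Alimonti, P. and Kann, V., "Some APX-completeness results for cubic graphs", *Theoretical Computer Science*, 237 (2000) 123–134.

[2] Asinowski, A., Cardinal, J., Cohen, N., Collette, S., Hackl, T., Hoffmann, M., Knauer, K., Langerman, S., Lasoń, M., Micek, P., Rote, G. and Ueckerdt, T., "Coloring hypergraphs induced by dynamic point sets and bottomless rectangles", *Proceedings of WADS*, 2013. Numbering as in arXiv:1302.2426.

[3] Bansal, N., Chakrabarti, A., Epstein, A. and Schieber, B., "A quasi-PTAS for unsplittable flow on line graphs", *Proceedings of STOC*, 2006.

[4] Burton, D. and Toint, Ph. L., "On an instance of the inverse shortest paths problem", *Mathematical Programming*, 53 (1992) 45–61.

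[5] Chakrabarty, D., Grant, E. and Könemann, J., "On column-restricted and priority covering integer programs", *Proceedings of IPCO*, 2010. arXiv:1003.1507.

[6] Fiorini, S., Luqué, R., Pabst, P. and Peis, B., "Path-constrained packing on trees", arXiv:2611.21120, 2026.

[7] Grandoni, F., Mömke, T. and Wiese, A., "A PTAS for unsplittable flow on a path", *Proceedings of STOC*, 2022.

[8] Höhn, W., Mestre, J. and Wiese, A., "How unsplittable-flow-covering helps scheduling with job-dependent cost functions", *Proceedings of ICALP*, 2014.

[9] Impagliazzo, R., Paturi, R. and Zane, F., "Which problems have strongly exponential complexity?", *Journal of Computer and System Sciences*, 63 (2001) 512–530.

[10] Kolliopoulos, S. G. and Young, N. E., "Approximation algorithms for covering/packing integer programs", *Journal of Computer and System Sciences*, 71 (2005) 495–505.

[11] Kulik, A. and Shachnai, H., "There is no EPTAS for two-dimensional knapsack", *Information Processing Letters*, 110 (2010) 707–710.

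[12] Li, S., "Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities", *Proceedings of SODA*, 2017. arXiv:1610.02056.

[13] Tayyebi, J. and Aman, M., "Efficient algorithms for the reverse shortest path problem on trees under the Hamming distance", *Yugoslav Journal of Operations Research*, 27 (1) (2017) 46–60.

[14] Zhang, B., Guan, X., Pardalos, P. M. and He, C., "An algorithm for solving the shortest path improvement problem on rooted trees under unit Hamming distance", *Journal of Optimization Theory and Applications*, (2018) DOI: 10.1007/s10957-018-1221-9.

[15] Zhang, B., Guan, X., He, C. and Wang, S., "Algorithms for the shortest path improvement problems under unit Hamming distance", *Journal of Applied Mathematics*, Article ID 847317 (2013).

[16] Zhang, B., Zhang, J. and Qi, L., "The shortest path improvement problems under Hamming distance", *Journal of Combinatorial Optimization*, 12 (4) (2006) 351–361.
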